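# Explicit Algorithms of Polynomial and Quasi-Polynomial Cost for a System of Variational Inclusions in Finite-Dimensional Vector-Valued $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $1<p<\infty$ and let $X$ be a finite-dimensional $\ell_p$-sum of blocks with analytic, positively curved norms, such as complex $\ell_p^n$ or $\ell_p^n(\mathbb R^k)$. A deterministic explicit algorithm is given for the zero of a Lipschitz, strongly accretive operator on $X$. Cost is counted in operator evaluations and real-number operations. For blocks of bounded dimension, the cost is polynomial in the dimension, in a regularity constant of the blocks, and in the logarithms of the inverse accuracy, the initial radius and the condition number. For blocks of arbitrary dimension, it is quasi-polynomial. When $p\ge2$, the same bounds hold for a consistent system of variational inclusions constrained by a strict pseudocontraction.

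**Keywords:** system of variational inclusions; accretive mapping; strict pseudocontraction; explicit algorithm; ellipsoid method

**MSC:** 47H06; 47H09; 47J25; 68Q25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth Banach space $X$. Given $A_1,A_2:C\to X$, $m$-accretive operators $M_1,M_2:C\to2^X$ and $\varsigma_1,\varsigma_2>0$, the system of variational inclusions (GSVI) asks for $(u^*,v^*)\in C\times C$ with

$$\begin{cases}0\in\varsigma_1(A_1v^*+M_1u^*)+u^*-v^*,\\ 0\in\varsigma_2(A_2u^*+M_2v^*)+v^*-u^*.\end{cases}\tag{1}$$

Write $J^M_\varsigma=(I+\varsigma M)^{-1}$. Then (1) says that $v^*=J^{M_2}_{\varsigma_2}(I-\varsigma_2A_2)u^*$ and that $u^*$ is a fixed point of

$$Q=J^{M_1}_{\varsigma_1}B,\qquad B=(I-\varsigma_1A_1)J^{M_2}_{\varsigma_2}(I-\varsigma_2A_2).\tag{2}$$

Iterative methods for such systems were studied in [1–3]. Ceng, Postolache and Yao [1] added the constraint $u^*=Tu^*$, with $T$ a strict pseudocontraction. They proved strong convergence of an implicit scheme in uniformly convex and 2-uniformly smooth spaces, and asked for an explicit one.

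Each implicit step in [1] is a fixed point problem for a contraction whose coefficient tends to one. Explicit viscosity iterations [4] avoid such steps, but their usual bounds are polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy. The stronger question is whether these problems can be solved at a cost polynomial in the dimension and in $\log(1/\varepsilon)$.

Sikorski et al. [5] achieved this in Euclidean space. For real $\ell_p^n$, Chen et al. [6] and Haslebacher et al. [7] bounded the number of evaluations, but not the remaining work. Daskalakis et al. [8] obtained polynomial time for even $p$, where $|t|^p$ is a polynomial. Recently, polynomial time was reached for nonexpansive maps of the real cube for every fixed $1\le p<\infty$ [9]; see also [10] for $p=1$. Soleymani and Farina [11] gave a quasi-polynomial bound for $p=\infty$.

These theorems concern real scalar coordinates, whereas complex-valued equations and coupled systems lead to norms $(\sum_i\|x_i\|_i^p)^{1/p}$ with vector entries $x_i$. Unless $p$ is even, the Euclidean plane embeds isometrically in no real $\ell_p^m$, because a nonzero finite sum of powers $|\langle a_j,x\rangle|^p$ is not $C^\infty$ off the origin. To our knowledge, no bound of the desired kind was available even for complex $\ell_3^n$.

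We prove such bounds for $\ell_p$-sums, $1<p<\infty$, of analytic and positively curved blocks. They are polynomial when the block dimension is bounded and quasi-polynomial otherwise. The algorithm needs a regularity constant for the block norms but never evaluates the norms. For $p\ge2$, it solves the problem of [1] explicitly in these spaces. No novelty is claimed for nonexpansive maps of the real cube.

The proof rests on a one-parameter family of convex Lyapunov functions, obtained by applying accretivity along the three edges of a star. Each member has singularities, but they move with the parameter, so at any given point most members are analytic. We also use several known ideas:

- certificates from the ellipsoid method [12–14];
- polynomial test functions [8];
- subproblems on small balls [15];
- rescaling, in the manner of Chubanov [16];
- averaging of approximate fixed points, which goes back to Bruck [17].

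## 2. Preliminaries

The exponent $1<p<\infty$ is fixed, and all constants in $O(\cdot)$ depend only on $p$. Let

$$X=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_n},\qquad \|x\|=\Big(\sum_{i}\|x_i\|_i^p\Big)^{1/p},\qquad d=\sum_ik_i,\qquad k=\max_ik_i .$$

Subscripts denote blocks, and $|\cdot|$ is the Euclidean norm. Put $N=\|\cdot\|^p/p$ and $J=\nabla N=(J_1,\dots,J_n)$. Thus $Jx=\|x\|^{p-2}j(x)$, where $j$ is the normalized duality mapping.

We assume that the blocks are **$\kappa$-regular** for a known $\kappa\ge1$. This means that, for each $z\in\mathbb R^{k_i}$ with $|z|=1$:

(R1) $\kappa^{-1}\le\|z\|_i\le\kappa$;

(R2) $J_i$ extends holomorphically to the complex ball of radius $1/\kappa$ about $z$, and $|J_i|\le\kappa$ there;

(R3) $\nabla J_i(z)\succeq\kappa^{-1}I$.

A norm that is analytic off the origin and has a positively curved sphere is $\kappa$-regular for some $\kappa$. For Euclidean blocks of any dimension, $\kappa$ depends only on $p$. Indeed, $J_i(w)=(w\cdot w)^{(p-2)/2}w$, and $|w\cdot w-1|\le7/9$ for complex $w$ with $|w-z|\le1/3$.

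Set $h=2d\kappa$, so that $h^{-1}|x|\le\|x\|\le h|x|$. An operator $F:X\to X$ is $\sigma$-strongly accretive if

$$\langle Fx-Fy,J(x-y)\rangle\ge\sigma\|x-y\|^p,\qquad\forall x,y\in X,$$

and accretive if this holds with $\sigma=0$. A continuous accretive $F$ is $m$-accretive [18]. Hence $(I+tF)^{-1}$ is defined on $X$ and nonexpansive for each $t>0$.

The **cost** of an algorithm is the number of evaluations of the given operators plus the number of operations on real numbers (arithmetic, powers and comparisons). We fix an integer $K\ge1$ and abbreviate

$$\mathcal C(W,L)=\Big(WdL\binom{k+K}{k}\Big)^{O\left(1+\log L/\log(K+1)\right)}.$$

**Lemma 1.** *Let $\beta=\min\{p-1,1/(p-1)\}$ and $Y\ge h$. For $|z|,|z'|\le Y$, in $X$ or in a single block,*

$$|Jz-Jz'|\le Y^{O(1)}|z-z'|^\beta .\tag{3}$$

*Moreover, let $E=\sum_lc_lJ(\cdot-w^l)$, where all $c_l\ge0$, $c_1\ge2^{1-p}$ and $|w^1|\le Y$. Then*

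$$|z-z'|\le Y^{O(1)}|Ez-Ez'|^\beta .\tag{4}$$

**Proof.** Homogeneity, (R3) and Cauchy's estimate give $\kappa^{-1}|z|^{p-2}I\preceq\nabla J_i(z)\preceq\kappa^2|z|^{p-2}I$. The integral $\int_0^1|z+t(z'-z)|^{p-2}dt$ is comparable to $(|z|+|z'|)^{p-2}$. Integration therefore yields (3) and

$$\langle Jz-Jz',z-z'\rangle\ge Y^{-O(1)}|z-z'|^{1+1/\beta},$$

first in each block and then, by summation, in $X$. Apply this to the first term of $E$. The other terms are monotone, so (4) follows. □

The next lemma combines points that are spread out in different blocks into one point that is displaced in all blocks.

**Lemma 2.** *Let $G:X\to X$ be continuous and accretive, and let $Y\ge h$. Suppose that $b^1,\dots,b^{2d}$ satisfy*

$$\|b^l\|\le Y,\quad\|Gb^l\|\le Y\quad(\forall l),\qquad\max_{l,l'}|b^l_i-b^{l'}_i|\ge1/Y\quad(\forall i).\tag{5}$$

*Then, for each $a$ with $\|a\|\le Y$, there is $b$ such that $\|b\|+\|Gb\|\le Y^{O(1)}$ and $|b_i-a_i|\ge Y^{-O(1)}$ for all $i$.*

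**Proof.** By (4) and (5), $\max_l|J_i(a_i-b^l_i)|\ge\gamma$ for every $i$, with $\gamma=Y^{-O(1)}$. For $c\in[1,2]^{2d}$ put

$$\Phi(w)=\sum_lc_lN(w-b^l)=\sum_i\Phi_i(w_i).$$

Let $c$ be uniformly distributed. Conditioning on all its entries except one that attains the above maximum shows that $|\nabla\Phi_i(a_i)|<\gamma/(4n)$ has probability at most $1/(2n)$. We may therefore fix $c$ with $|\nabla\Phi_i(a_i)|\ge\gamma/(4n)$ for all $i$.

Let $w$ minimize $\Phi$. Since $\Phi(w)\le\Phi(0)$, we have $\|w\|\le Y^{O(1)}$. For $0<\alpha\le1$ put $b=(I+\alpha G)^{-1}w$. Nonexpansiveness gives $\|b-b^l\|\le\|w-b^l\|+\alpha Y$. Hence $\Phi(b)\le\min\Phi+\alpha Y^{O(1)}$, and so

$$\Phi_i(b_i)\le\min\Phi_i+\alpha Y^{O(1)},\qquad\forall i.$$

If $|\nabla\Phi_i(b_i)|>\gamma/(8n)$, then by (3) a short gradient step lowers $\Phi_i$ by an amount $Y^{-O(1)}$ independent of $\alpha$. This is impossible for a sufficiently small $\alpha=Y^{-O(1)}$. For that $\alpha$ we get $|\nabla\Phi_i(a_i)-\nabla\Phi_i(b_i)|\ge\gamma/(8n)$, and (3) bounds $|b_i-a_i|$ from below. Finally, $Gb=(w-b)/\alpha$. □

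Call a convex $C^1$ function $V(x)=\sum_iV_i(x_i)$ **$W$-regular at $x$** if two conditions hold on the complex ball of radius $1/W$ about $x$:

- $\nabla V$ extends holomorphically, with $|\nabla V|\le W$;
- $W^{-1}I\preceq\nabla^2V\preceq WI$ at the real points.

**Lemma 3.** *Let $H:X\to X$ be $1$-strongly accretive and $Z\ge h$. Assume $Ha=0$, $\|a\|\le Z$ and $\|Hb\|\le Z$. Put $e=b-a$ and, for $0<s\le1/2$,*

$$V_s(x)=\min_y\big\{(1-s)^{p-1}N(y-a)+s^{p-1}N(y-b)+N(x-y)\big\}.$$

*The following statements hold on the set $\|x-a\|\le10Z$.*

(i) $4^{1-p}\|x-a\|^p\le pV_s(x)\le\|x-a\|^p+s^{p-1}Z^p$.

(ii) $\langle Hx,\nabla V_s(x)\rangle\ge4^{1-p}\|x-a\|^p-s^{p-1}Z^p$.

(iii) $|\nabla V_s(x)-\nabla V_{s'}(x')|\le Z^{O(1)}(|s-s'|+|x-x'|)^{\beta^3}$.

(iv) *Let $0<\rho\le1$. If every $x_i$ has Euclidean distance at least $\rho$ from the points*

$$a_i+se_i,\qquad a_i-se_i,\qquad a_i+(2-s)e_i,\tag{6}$$

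*then $V_s$ is $(Z/\rho)^{O(1)}$-regular at $x$.*

**Proof.** The function $V_s$ is convex and separates over the blocks. Its gradient is $J(x-y)$, where $y$ is the unique zero of

$$E(y)=J((1-s)(y-a))+J(s(y-b))+J(y-x).\tag{7}$$

Strong accretivity gives $\|e\|\le Z$. Put $c_0=(1-s)^{p-1}$ and $c_1=s^{p-1}$.

(i) Take $y=a$ for the upper bound. The lower bound follows from

$$c_0\|y-a\|^p+\|x-y\|^p\ge4^{1-p}\|x-a\|^p.\tag{8}$$

In particular, the minimizer satisfies $|y|\le Z^{O(1)}$.

(ii) Apply strong accretivity to the pairs $(a,y)$, $(b,y)$ and $(x,y)$, and add with weights $c_0$, $c_1$ and $1$. The terms containing $Hy$ cancel because $E(y)=0$. Thus

$$\langle Hx,J(x-y)\rangle+c_1\langle Hb,J(b-y)\rangle\ge c_0\|a-y\|^p+c_1\|b-y\|^p+\|x-y\|^p .$$

Now use (8) and $\langle Hb,J(b-y)\rangle\le Z\|b-y\|^{p-1}\le Z^p+\|b-y\|^p$.

(iii) Let $\Delta=|s-s'|+|x-x'|$. By (3), the map (7) changes by at most $Z^{O(1)}\Delta^\beta$ at the point $y$. By (4), its zero moves by at most $Z^{O(1)}\Delta^{\beta^2}$. A second use of (3) gives the claim.

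(iv) Work in one block and omit its index. We first bound the three edge lengths from below.

- The sum of the first two terms of (7) vanishes at $a+se$ and equals $J(x-y)$ at $y$. Hence $|x-a-se|\le Z^{O(1)}|y-x|^{\beta^2}$.
- We have $E(a)-E(y)=J(a-x)-J(se)$. Hence $|x-a+se|\le Z^{O(1)}|y-a|^{\beta^2}$.
- We have $E(b)-E(y)=J((1-s)e)-J(x-b)$. Hence $|x-a-(2-s)e|\le Z^{O(1)}|y-b|^{\beta^2}$.

Each estimate uses (3) and (4). So $|y-x|$, $|y-a|$ and $|y-b|$ are at least $(\rho/Z)^{O(1)}$.

Regard (7) as a function $E(y',x')$, and choose $W_0=(Z/\rho)^{O(1)}$ large. By (R2) and homogeneity, the terms of $E$ are holomorphic and bounded by $W_0$ within distance $1/W_0$ of $(y,x)$. At $(y,x)$ we have $\partial_yE=S_1+S_2$, where $S_1$ comes from the first two terms and $S_2=\nabla J(y-x)$. By (R3), $S_1,S_2\succeq W_0^{-1}I$.

By Cauchy's estimates, for complex $|x'-x|\le W_0^{-9}$ the map

$$y'\mapsto y'-(S_1+S_2)^{-1}E(y',x')$$

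is a $\frac12$-contraction of the complex ball $|y'-y|\le W_0^{-5}$ into itself. Its fixed point is holomorphic in $x'$, which gives the required extension of $\nabla V_s$. Implicit differentiation yields

$$\nabla^2V_s(x)=(S_1^{-1}+S_2^{-1})^{-1}\succeq(2W_0)^{-1}I.$$

Cauchy's estimates then give both Hessian bounds on a ball of radius $W_0^{-O(1)}$. □

The following is a standard form of the ellipsoid certificate.

**Lemma 4** (cf. [12–14])**.** *Let $\Theta$ be a ball in $\mathbb R^D$ and $0<\delta<1\le\Gamma$. Suppose that a procedure returns, for each $\theta\in\Theta$, an affine function $\ell$ with $\ell(\theta)\le0$ and $|\ell|\le\Gamma$ on $\Theta$. Then, with $(D\log(2\Gamma/\delta))^{O(1)}$ calls and operations, one can find a convex combination of returned functions that is at most $\delta$ on $\Theta$.*

**Proof.** Start the central-cut ellipsoid method from $\Theta$. At a center outside $\Theta$, cut with a separating hyperplane. At a center $\theta\in\Theta$, keep $\{\ell\ge\ell(\theta)\}$, or stop and return $\ell$ if it is constant. Put $\alpha=\delta/(4\Gamma)$. After $O(D^2\log(1/\alpha))$ steps, the volume is below $\alpha^D\operatorname{vol}\Theta$.

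If all returned functions exceeded $\delta/2$ at some $\theta'\in\Theta$, they would be positive on $(1-\alpha)\theta'+\alpha\Theta$. That set would survive every cut, contradicting the volume bound. By the minimax theorem,

$$\min_\lambda\max_{\Theta}\sum_l\lambda_l\ell_l\le\delta/2,$$

where $\lambda$ ranges over the simplex. A second run of the ellipsoid method minimizes this explicit convex function of $\lambda$ to within $\delta/2$. □

The next two lemmas turn a very weak descent direction into a strong one. Their algorithms do not know $V$. They stop within the stated cost even when no function $V$ meets the hypotheses.

**Lemma 5.** *Let $W\ge40$, $L\ge2$ and $H:X\to X$. Given $x$, one can compute at cost $\mathcal C(W,L)$ a vector $v$ with $|v|=1$ such that $\langle v,\nabla V(x)\rangle\ge W^{-10}$ for every $V$ that is $W$-regular at $x$ and satisfies*

$$\langle Hx',\nabla V(x')\rangle>2^{-L}|Hx'|\qquad\text{whenever }|x'-x|\le1/W.\tag{9}$$

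**Proof.** Write $\psi=\nabla V$. Say that a Euclidean unit vector $v$ has *margin $\mu$ at $x'$* if $\langle v,\psi(x')\rangle\ge\mu$ for all such $V$. Put

$$r_m=W^{-8}2^{-(K+1)^m},\qquad\mu_m=r_m/(2W).$$

Let $\bar m$ be the least integer with $(K+1)^{\bar m}\ge L$. For $m=\bar m,\dots,0$, we construct a procedure giving margin $\mu_m$ at any point within distance $\sum_{l<m}r_l\le W^{-8}$ of $x$. This suffices, since $\mu_0\ge W^{-10}$. For $m=\bar m$, normalize $Hx'$. Here and below, a zero vector is normalized to an arbitrary unit vector.

Suppose that level $m+1$ is available, and let $o$ be the point at which margin $\mu_m$ is wanted. Put $r=r_m$, $\mu=\mu_{m+1}$ and $\eta=\mu/(20W^2)$. Let $\Pi$ be the Euclidean projection onto the ball $U$ of radius $r$ about $o$.

Consider fields $P=(P_i)$ in which $P_i$ is a polynomial of degree at most $K$ in $(x'_i-o_i)/r$. They have $D\le d\binom{k+K}{k}$ coefficients. The Taylor polynomial $P^*$ of $\psi$ at $o$ is such a field. Cauchy's estimate gives

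$$|P^*-\psi|\le2W(2Wr)^{K+1}\le(W^2r)^{K+1}\le\eta\quad\text{on }U.$$

By polarization, each coefficient of $P^*$ is at most $K^KW$ in modulus. So $P^*$ lies in the coefficient ball $\Theta$ of radius $DK^KW$.

We apply Lemma 4 with $\delta=\eta/(2W)$. Given $P\in\Theta$, put $\Phi_P=I-P/W$. Iterate $z^{l+1}=\Pi\Phi_P(z^l)$ from $z^0=o$ for $\lceil W^2\ln(1/\eta)\rceil+1$ steps.

*Case 1.* For some $l$,

$$|\Phi_P(z^l)-\Phi_P(z^{l-1})|\ge(1-W^{-2})|z^l-z^{l-1}|+3\eta/W.$$

Let $\omega$ be the direction of the vector on the left, and return

$$\ell(P')=(1-W^{-2})|z^l-z^{l-1}|+3\eta/W-\langle\omega,\Phi_{P'}(z^l)-\Phi_{P'}(z^{l-1})\rangle .$$

Then $\ell(P)\le0$. Since $I-\psi/W$ is a $(1-W^{-2})$-contraction on $U$, we have $\ell(P^*)\ge2\delta$.

If Case 1 does not occur, the last two iterates $z,z^+$ satisfy $|z-z^+|\le4W\eta$. The projection gives

$$P(z)=W(z-z^+)-\alpha(z^+-o),$$

where $\alpha\ge0$, and $\alpha>0$ only if $|z^+-o|=r$.

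*Case 2: $\alpha=0$.* Obtain a vector $v'$ of margin $\mu$ at $z$. Return $\ell(P')=\langle v',P'(z)\rangle-4W^2\eta$. Then $\ell(P)\le0$ and $\ell(P^*)\ge\mu-5W^2\eta\ge2\delta$.

*Case 3: $\alpha>0$.* Put $\omega=(z^+-o)/r$ and return $\ell(P')=\langle\omega,P'(z)\rangle-4W^2\eta$. Again $\ell(P)\le0$. The Hessian bounds and $\mu\le r/W$ give

$$\ell(P^*)\ge\langle\omega,\psi(z^+)\rangle-9W^2\eta\ge\langle\omega,\psi(o)\rangle+\frac r{2W}+2\delta .$$

In the combination supplied by Lemma 4, let $\lambda$ be the total weight of Case 3. Let $\bar\omega$ be the corresponding weighted sum of the vectors $\omega$, so that $|\bar\omega|\le\lambda$. Evaluation at $P^*$ gives

$$\delta\ge2\delta+\langle\bar\omega,\psi(o)\rangle+\lambda\mu_m.$$

Thus $\bar\omega\ne0$, and $-\bar\omega/|\bar\omega|$ has margin $\mu_m$ at $o$.

Since $K\le D$ and $\log(1/\eta)=O(KL+\log W)$, each level uses $(WDL)^{O(1)}$ operations and calls to the next level. There are $\bar m\le1+\log L/\log(K+1)$ levels. □

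**Lemma 6.** *Let $W,L,H$ be as in Lemma 5, and let $U$ be the Euclidean ball of radius $r\le1$ about $x$. At cost $\mathcal C(W,L)$ one can compute $v$ with $|v|=1$ and the following property. Suppose that $V\ge0$, $V(x)\le W$, and $V$ meets the hypotheses of Lemma 5 at every point of $U$. If $\nabla^2V\succeq m_VI$ on $U$, with $m_V\ge0$, then*

$$\langle v,\nabla V(x)\rangle\ge r\,m_V.$$

**Proof.** Put $\mu=W^{-10}$ and $\gamma=\mu/(2W)$. Starting from $z^0=x$, let $z^{l+1}$ be the projection of $z^l-\gamma v^l$ onto $U$, where $v^l$ is given by Lemma 5 at $z^l$. Write $z^{l+1}=z^l-\gamma v^l-\nu^l$. Convexity and $|z^{l+1}-z^l|\le\gamma$ give

$$V(z^{l+1})-V(z^l)\le-\gamma\mu/2-\langle\nu^l,\nabla V(z^{l+1})\rangle .$$

After more than $4W^{22}$ steps, it follows that $\sum_l\langle\nu^l,\nabla V(z^{l+1})\rangle<0$.

A nonzero $\nu^l$ is a positive multiple of $z^{l+1}-x$, which then has length $r$. Therefore $\langle\nu^l,\nabla V(z^{l+1})-\nabla V(x)\rangle\ge rm_V|\nu^l|$. Summing gives

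$$\Big\langle-\sum_l\nu^l,\nabla V(x)\Big\rangle>rm_V\sum_l|\nu^l|.$$

Take $v$ to be the normalization of $-\sum_l\nu^l$. □

**Lemma 7.** *Let $H:X\to X$ be $1$-strongly accretive and $\Lambda$-Lipschitz, with zero $a$. Let $Z\ge\max\{h,\|a\|\}$. Suppose that some $b$ satisfies $\|Hb\|\le Z$ and $|b_i-a_i|\ge1/Z$ for all $i$. Then, without knowing $b$, one can compute $\tilde a$ with $\|\tilde a-a\|\le1/Z$ at cost $\mathcal C(Z,\log_2(2Z\Lambda))$.*

**Proof.** Put $\epsilon=1/(16Z)$. Choose $\tau=Z^{-O(1)}\le1/4$ with $(2\tau)^{p-1}Z^p\le(\epsilon/4)^p$, and define

$$\bar V=\frac1\tau\int_\tau^{2\tau}V_s\,ds.$$

Fix $x$ with $2\epsilon\le\|x-a\|\le8Z$. We construct a descent direction for $\bar V$ at $x$.

Call $s\in[\tau,2\tau]$ *$\rho$-bad* if some $x_i$ is at distance less than $2\rho$ from one of the points (6). These points move with speed at least $1/Z$ as $s$ varies. So the $\rho$-bad parameters have measure at most $12nZ\rho$.

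Set $\rho_0=\tau/(24nZ)$. Let $r=Z^{-O(1)}$, to be fixed below, satisfy $r\le\rho_0/2$ and $2hr\le\epsilon$. Choose $W=(Z/r)^{O(1)}$ large, and suppose that $s$ is not $r$-bad. By Lemma 3(iv), $V_s$ is $W$-regular at each point of the ball $|x'-x|\le r$. By Lemma 3(ii),

$$\langle Hx',\nabla V_s(x')\rangle\ge3(\epsilon/4)^p\qquad\text{for }|x'-x|\le2r.$$

Since $|Hx'|\le\Lambda Z^{O(1)}$, condition (9) holds with $L=O(\log(2Z\Lambda))$.

Lemma 6 therefore supplies one vector $v$ for all these $s$, and we obtain three estimates.

- If $s$ is not $r$-bad, then $\langle v,\nabla V_s(x)\rangle\ge0$.
- At least half of the parameters are not $\rho_0$-bad. For them, Lemma 3(iv) gives $\langle v,\nabla V_s(x)\rangle\ge rm_0$, where $m_0=(\rho_0/Z)^{O(1)}$ does not depend on $r$.
- Every $r$-bad parameter is within $13nZr$ of one that is not. By Lemma 3(iii), it satisfies $\langle v,\nabla V_s(x)\rangle\ge-Z^{O(1)}r^{\beta^3}$.

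The $r$-bad parameters form a fraction at most $12nZr/\tau$. Consequently,

$$\langle v,\nabla\bar V(x)\rangle\ge\tfrac12rm_0-Z^{O(1)}r^{1+\beta^3},$$

and the exponent of $Z$ is independent of $r$. Now fix $r$ so small that the right side is at least $\mu=rm_0/4$. By Lemma 3(iii), there is a step size $\gamma=Z^{-O(1)}\le\epsilon/h$ such that

$$\bar V(x-\gamma v)\le\bar V(x)-\gamma\mu/2.\tag{10}$$

All parameters are determined by $Z$, $\Lambda$, $n$ and $p$.

Iterate $x\leftarrow x-\gamma v$ from $x=0$. If $\|x-a\|<2\epsilon$, the next iterate is within $3\epsilon$ of $a$. By Lemma 3(i), both points then satisfy $p\bar V\le(4\epsilon)^p$. Together with (10), this shows inductively that all iterates satisfy $p\bar V\le(2Z)^p$, and hence $\|x-a\|\le8Z$.

By (10), some iterate comes within $2\epsilon$ of $a$ in $Z^{O(1)}$ steps. From then on $p\bar V\le(4\epsilon)^p$, so $\|x-a\|\le16\epsilon=1/Z$. Return the last iterate. □

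## 3. Main Results

**Theorem 1.** *Let $1<p<\infty$, and let $X$ be a $d$-dimensional $\ell_p$-sum of $\kappa$-regular blocks of dimension at most $k$. Let $F:X\to X$ be $\sigma$-strongly accretive and $\Lambda$-Lipschitz, with zero $x^*$ satisfying $\|x^*\|\le R$. Assume that $\sigma,\varepsilon\in(0,1]$ and $\Lambda,R\ge1$ are given, and put*

$$L=\Big\lceil\log_2\frac{4d\kappa\Lambda R}{\sigma\varepsilon}\Big\rceil .$$

*For every integer $K\ge1$, a deterministic algorithm finds $x$ with $\|x-x^*\|\le\varepsilon$ at cost $\mathcal C(2d\kappa,L)$. In particular, each of the following costs is attained:*

(a) $(d\kappa L^k)^{O(1)}$, *which is polynomial when $k$ is bounded;*

(b) $(d\kappa L)^{O(\log L)}$, *with no restriction on $k$.*

**Proof.** The algorithm keeps centers $o_i$ and radii $D_i$ with $|x^*_i-o_i|\le D_i$. Initially $o=0$ and $D_i=\kappa R$. Each phase halves one radius. The algorithm returns $o$ as soon as $\max_iD_i\le\varepsilon/h$.

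At the start of a phase, write $D\xi=(D_i\xi_i)_i$ and define

$$G_i(\xi)=D_i^{p-1}F_i(o+D\xi).$$

Each $J_i$ is homogeneous of degree $p-1$, so

$$\langle G\xi-G\xi',J(\xi-\xi')\rangle\ge\sigma\|D(\xi-\xi')\|^p.\tag{11}$$

Thus $G$ is accretive. It is $2^{O(L)}$-Lipschitz, and its zero $z$ satisfies $|z_i|\le1$ and $\|z\|\le h$.

We shall choose, in this order, three parameters $\varrho\ge h$, $1/\theta\ge8$ and $Y$, each of size $h^{O(1)}$. Let $u^1,\dots,u^{2d}$ be the standard basis vectors multiplied by $\pm\varrho$. For $t>0$, put $a^l(t)=(I+tG)^{-1}u^l$. The resolvent is nonexpansive and fixes $z$, so

$$\|a^l\|\le\kappa\varrho+2h,\qquad\|tGa^l\|\le2\kappa\varrho+2h.\tag{12}$$

Accretivity also gives

$$\langle u^l,J(a^l-z)\rangle\ge\langle a^l,J(a^l-z)\rangle\ge\|a^l-z\|^p-h\|a^l-z\|^{p-1}\ge-h^p.\tag{13}$$

Suppose that approximations with $|\tilde a^l-a^l(t)|\le\theta$ are known. Say that block $i$ *passes the test* if

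$$\max_l|\tilde a^l_i-\tilde a^1_i|\le3\theta.$$

In that case $|a^l_i-\tilde a^1_i|\le4\theta$ for all $l$. By (3), if $\theta$ is small enough in terms of $\varrho$, the vectors $J_i(a^l_i-z_i)$ and $J_i(\tilde a^1_i-z_i)$ differ by at most $1/\varrho$. Use (13) with both signs of each basis vector in block $i$. Together with (R1), this gives

$$\kappa^{-p}|\tilde a^1_i-z_i|^{p-1}\le|J_i(\tilde a^1_i-z_i)|\le\sqrt d\,(h^p+1)/\varrho .$$

Choose $\varrho$ so that this forces $|\tilde a^1_i-z_i|\le1/2$. When a block passes, the phase ends with the valid update

$$o_i\leftarrow o_i+D_i\tilde a^1_i,\qquad D_i\leftarrow D_i/2.$$

Next we show how to find a passing block. Put $Y=\max\{1/\theta,2\kappa\varrho+2h\}$. Call $t$ *wide* if (5) holds for the operator $tG$ and some points $b^l$. A sufficiently small $t_0=2^{-O(L)}$ is wide, with $b^l=u^l$. The phase starts from $t=t_0$.

Suppose that $t$ is wide. The operator $H=I+2tG-u^l$ is $1$-strongly accretive, with zero $a^l(2t)$. Apply Lemma 2 to $tG$ and this zero. It supplies the point $b$ required by Lemma 7, for some $Z=Y^{O(1)}\ge h/\theta$. So all the points $a^l(2t)$ can be computed to Euclidean accuracy $\theta$.

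If no block passes, then $\max_l|a^l_i(2t)-a^1_i(2t)|>\theta$ for every $i$. By (12), $2t$ is wide, and we repeat with $2t$ in place of $t$.

This doubling must stop. Some $D_i$ exceeds $\varepsilon/h$. If $t$ is wide, apply (11) to two of the points $b^l$ that are separated in that block. We obtain

$$\sigma\Big(\frac{\varepsilon}{h\kappa Y}\Big)^p\le\frac{(2Y)^p}{t}.$$

Hence $t\le2^{O(L)}$. A phase therefore has $O(L)$ doublings, and every operator $H$ used in it is $2^{O(L)}$-Lipschitz.

It remains to count the phases. Suppose that block $i$ passes at parameter $t$. Take opposite vectors $u^l,u^{l'}$ supported in that block. Since $|a^l_i-a^{l'}_i|\le8\theta\le1$, the resolvent equations give

$$1\le2\varrho-1\le t\,|G_i(a^l)-G_i(a^{l'})|\le D_i^{p-1}2^{O(L)}.$$

As $p>1$, this implies $D_i\ge2^{-O(L)}$. Each radius is therefore halved $O(L)$ times.

In total, Lemma 7 is called $O(ndL^2)$ times, at cost $\mathcal C(h,L)$ each. This proves the general bound. For (a), take $K=L$ and use $\binom{k+L}{k}\le(L+1)^k$. For (b), take $K=1$. □

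**Corollary 1.** *Let $1<p<\infty$ and $0<\varepsilon<1$, and put $L=\log_2(4nk/\varepsilon)$. Let $C$ be the product of $n$ Euclidean unit balls of $\mathbb R^k$, and let $T:C\to C$ be nonexpansive in $\ell_p^n(\mathbb R^k)$. A point $x\in C$ with $\|x-Tx\|\le\varepsilon$ can be found at cost*

$$\min\big\{(nL^k)^{O(1)},\,(nkL)^{O(\log L)}\big\}.$$

*In particular, the cost is polynomial in $n$ and $\log(1/\varepsilon)$ on the polydisc of complex $\ell_p^n$.*

**Proof.** The blockwise Euclidean projection $\Pi$ onto $C$ is nonexpansive. Apply Theorem 1 to $F=I-(1-\sigma)T\Pi$, with $\sigma=\varepsilon/(2n)$, $\Lambda=2$, $R=n$ and accuracy $\varepsilon/4$. The zero $x^*$ satisfies

$$\|\Pi x^*-T\Pi x^*\|\le\|x^*-T\Pi x^*\|\le\sigma n=\varepsilon/2.$$

The projection of the computed point therefore has residual at most $\varepsilon$. □

We return to the GSVI. For $p\ge2$, the Hessian of $N$ is bounded near the unit sphere, so $X$ is 2-uniformly smooth. Fix $c>0$ with

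$$\|u+v\|^2\le\|u\|^2+2\langle v,j(u)\rangle+2c^2\|v\|^2,\qquad\forall u,v\in X.$$

Then $j$ is $2c^2$-Lipschitz. An operator $A$ is $\zeta$-inverse-strongly accretive if $\langle Ax-Ay,j(x-y)\rangle\ge\zeta\|Ax-Ay\|^2$. As in [1, Lemma 4], such an operator satisfies

$$\|(I-\varsigma A)x-(I-\varsigma A)y\|^2\le\|x-y\|^2-2\varsigma(\zeta-c^2\varsigma)\|Ax-Ay\|^2.\tag{14}$$

A map $T$ is a $\lambda$-strict pseudocontraction if $I-T$ is $\lambda$-inverse-strongly accretive.

**Corollary 2.** *Let $X$ be as in Theorem 1, with $p\ge2$, and let $C\subset X$ be nonempty, closed and convex. Assume that:*

(i) *$M_i:C\to2^X$ is $m$-accretive, $A_i:C\to X$ is $\zeta_i$-inverse-strongly accretive, and $0<\varsigma_i\le\zeta_i/c^2$, for $i=1,2$;*

(ii) *$T:C\to C$ is a $\lambda$-strict pseudocontraction, $0<\alpha<\min\{1,\lambda/c^2\}$, and $f:C\to C$ is a contraction with coefficient $k_f$;*

(iii) *$\Omega=\operatorname{Fix}T\cap\operatorname{Fix}Q$ contains a point $u_0$;*

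(iv) *a known $R\ge2$ bounds $c$, $(1-k_f)^{-1}$, $(\alpha(\lambda-c^2\alpha))^{-1}$, $\|Bu_0\|$ and $\|f(u_0)-u_0\|$, where $B$ is defined in (2).*

*Let $0<\varepsilon<1$ and $L=\log_2(4d\kappa R/\varepsilon)$. Using evaluations of $A_i$, $J^{M_i}_{\varsigma_i}$, $T$ and $f$, one can compute, at cost (a) or (b) of Theorem 1, a point $u_\varepsilon\in C$ such that*

$$\|u_\varepsilon-Qu_\varepsilon\|\le\varepsilon,\qquad\|u_\varepsilon-Tu_\varepsilon\|\le\varepsilon,$$

$$\langle(I-f)u_\varepsilon,j(u_\varepsilon-q)\rangle\le\varepsilon(1+\|u_\varepsilon-q\|),\qquad\forall q\in\Omega.$$

*As $\varepsilon\to0$, the pair $(u_\varepsilon,J^{M_2}_{\varsigma_2}(I-\varsigma_2A_2)u_\varepsilon)$ converges to a solution $(u^*,v^*)$ of (1). Moreover, $u^*\in\Omega$ and $\langle(I-f)u^*,j(u^*-q)\rangle\le0$ for all $q\in\Omega$.*

**Proof.** Put $P=J^{M_1}_{\varsigma_1}$ and $S=(1-\alpha)I+\alpha T$. By (14), the maps $B$, $S$ and $Q=PB$ are nonexpansive, and

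$$\|QSw-u_0\|^2\le\|w-u_0\|^2-\tfrac2R\|w-Tw\|^2,\qquad\forall w\in C.\tag{15}$$

In particular, $\operatorname{Fix}(QS)=\Omega$.

Set $t=\varepsilon^2/(100R^5)$ and $g=tf+(1-t)I$. The map $\Psi=BSgP$ is defined on all of $X$ and is a $(1-t/R)$-contraction. Let $z$ be its fixed point. Put $x=Pz$ and $w=gx$, so that $x=QSw$. Then

$$\|x-u_0\|\le\|z-Bu_0\|\le\|w-u_0\|\le(1-t/R)\|x-u_0\|+tR.$$

The three distances are therefore at most $R^2$. It follows that $\|z\|\le2R^2$, $\|x-f(x)\|\le3R^2$ and $\|w-x\|\le3tR^2$.

Apply Theorem 1 to $I-\Psi$ to obtain $\tilde z$ with $\|\tilde z-z\|\le t$. Let $u=u_\varepsilon=gP\tilde z$. Then $\|u-w\|\le t$ and $\|u-x\|\le4tR^2$.

By (15), $\|w-Tw\|^2\le3tR^5$, so $\|w-Tw\|\le\varepsilon/5$. Since $I-T$ is $\lambda^{-1}$-Lipschitz and $\lambda^{-1}\le R$,

$$\|u-Tu\|\le\varepsilon/5+Rt\le\varepsilon,\qquad\|u-Qu\|\le2t+\|w-x\|+\|Sw-w\|\le\varepsilon .$$

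For $q\in\Omega$ we have $\|x-q\|\le\|w-q\|$. The subgradient inequality and $x-w=t(x-f(x))$ then give $\langle x-f(x),j(w-q)\rangle\le0$. Hence

$$\langle u-f(u),j(u-q)\rangle\le8tR^2\|u-q\|+6c^2R^2t\le\varepsilon(1+\|u-q\|).$$

Finally, $w=t(fQS)(w)+(1-t)QSw$. We use Xu's theorem [4]: let $U$ be a nonexpansive self-map, with a fixed point, of a closed convex set in a uniformly smooth space, and let $\varphi$ be a contraction of that set. Then the solution of $w=t\varphi(w)+(1-t)Uw$ converges as $t\to0$ to some $u^*\in\operatorname{Fix}U$, and $\langle u^*-\varphi(u^*),j(u^*-q)\rangle\le0$ for all $q\in\operatorname{Fix}U$.

Take $U=QS$ and $\varphi=fQS$. Since $QSu^*=u^*$ and $\|u_\varepsilon-w\|\le t$, the remaining assertions follow from (2). □

## 4. Conclusions

In finite-dimensional $\ell_p$-sums of regular blocks with $p\ge2$, the implicit scheme of [1] can be replaced by an explicit algorithm with the same limit. Its cost is polynomial in $d$, $\kappa$ and $\log(R/\varepsilon)$ for blocks of bounded dimension, and quasi-polynomial otherwise. The underlying theorem for accretive equations holds for every $1<p<\infty$.

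The bounds count real-number operations. Their exponents depend on $p$ and are large, so no practical efficiency is claimed. The proof does not cover all uniformly convex and 2-uniformly smooth spaces, because the rescaling (11) needs an $\ell_p$-decomposition. Two questions remain: can the quasi-polynomial bound for large blocks be made polynomial, and is there a substitute for (11) in the Schatten classes?
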